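\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\renewcommand{\O}{\mathsf{O}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\covol}{covol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{On Minimum-Entropy Moment Matching and\\ Gaussian Channel Capacity via Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
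We determine how much entropy a random vector in $\bbR^d$ needs in order to match all Gaussian moments up to degree $k$. For fixed $d$ and $k\to\infty$, the answer is $\frac d2\log\frac{ek}{\pi\Gamma_d}+o(1)$. Here $\Gamma_d$ is a packing-type constant, given by a variational formula, which equals $1$, $2$ and $4$ in dimensions $1$, $8$ and $24$. In dimensions $8$ and $24$, all asymptotically optimal distributions converge locally to the $E_8$ and Leech lattices. The same constant gives the exact doubly exponential rate at which the entropy-constrained capacity of the $d$-dimensional Gaussian channel approaches the Shannon capacity as the entropy grows, uniformly over bounded signal-to-noise ratios. It also gives the asymptotic minimum entropy of weighted spherical designs of large strength.
\end{abstract}

\section{Introduction}

Consider a block of $d$ uses of a Gaussian channel, $Y=\sqrt{\snr}\,X+Z$, where $X\in\bbR^d$ and the noise $Z\sim\calN(0,I_d)$ is independent of $X$. With unit power per coordinate, the capacity per use is $C(\snr)=\frac12\log(1+\snr)$. If the block $X$ has to be described to the transmitter over a link of limited rate, then its entropy is limited too, and the relevant quantity is
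\begin{equation}\label{eq:CH}
C_H^{(d)}(h,\snr)=\frac1d\sup_{\substack{\bbE|X|^2\le d,\\ H(X)\le dh}} I(X;Y).
\end{equation}

Girish, Shamai and Telatar \cite{GST25} introduced \eqref{eq:CH} for $d=1$ and connected it with a question about moments: how many Gaussian moments can be reproduced with a given amount of entropy? They proved that the answer is three when the entropy is small, and that matching more and more moments forces the entropy to infinity. Their conclusion was that the resource which pays for moments is entropy, as opposed to the number of atoms.

We find the asymptotic exchange rate between entropy and moments in every fixed dimension. Let $H_d(k)$ be the infimum of $H(X)$ over all $X\in\bbR^d$ whose moments of total degree at most $k$ are those of $\calN(0,I_d)$. Our main result, Theorem~\ref{thm:moment}, is that
\[
H_d(k)=\frac d2\log\frac{ek}{\pi\Gamma_d}+o(1)\qquad\text{as }k\to\infty .
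\]
The constant $\Gamma_d$ is at least Hermite's constant, and it is bounded above by the linear programming bound for sphere packing. Consequently
\[
\Gamma_1=1,\qquad \Gamma_8=2,\qquad \Gamma_{24}=4,\qquad \Gamma_d=\Theta(d).
\]
At the same large entropy per coordinate, blocks of length $8$ therefore reach twice the degree that scalars reach, and blocks of length $24$ reach four times that degree. In these two dimensions we also identify the local structure of all asymptotically optimal distributions. Around a typical atom they look like a rotated $E_8$ or Leech lattice, although the problem assumes neither periodicity nor any separation of the atoms.

A stable version of this result gives the capacity at high entropy (Theorem~\ref{thm:capacity}). For fixed $d$, as $h\to\infty$, uniformly over bounded $\snr$,
\[
\log\frac1{C(\snr)-C_H^{(d)}(h,\snr)}\sim\frac{\pi\Gamma_d}{e}\,(w\tanh w)\,e^{2h},
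\qquad\text{where }\cosh w=1+\frac1\snr .
\]
The constant $\Gamma_d$ is not special to the Gaussian distribution. It also governs high-degree moment matching for every smooth positive density on a closed manifold, which includes weighted spherical designs (Theorem~\ref{thm:manifold}).

Section~\ref{sec:capacity} defines $\Gamma_d$ and derives the capacity result. The moment problem is solved in Section~\ref{sec:moments}, and Section~\ref{sec:conc} discusses what remains open.

\subsection{Prior work}

For $d=1$, the bounds of Calmon, Polyanskiy and Wu \cite{CPW18}, as applied in \cite{GST25}, place the logarithm of the reciprocal capacity gap between constant multiples of $e^{h}$ and $e^{4h}$. At fixed entropy and high SNR, the scalar problem is governed by the minimum distance of the input \cite{GST26}. In our regime, it is the minimum distance of the \emph{dual} lattice that matters, as it does for the lattice Gaussian inputs of Ling and Belfiore \cite{LB14}. Cardinality constraints are treated in \cite{WV10,MWY24}. Our use of rescaled Hermite functions follows the treatment of Gaussian kernels in numerical integration \cite{KS19}.

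The classical question about moment matching concerns the number of atoms. For spherical designs of growing strength, there are linear programming lower bounds \cite{DGS77,Yud97} and constructions within a constant factor of them \cite{BRV13}. Our results determine the analogous constant for entropy, much as Zador's theorem does for entropy-constrained quantization \cite{GLL02}.

The closest work on the geometric side is that of Cohen, Cohn and Viazovska \cite{CCV26}. They exchange space and frequency in the Cohn--Elkies bound \cite{CE03}, and use the functions of \cite{Via17,CKMRV17} to show that $E_8$ and the Leech lattice have the largest spectral gap among point processes of unit intensity, with a uniqueness statement. Proposition~\ref{prop:gamma} is a weighted, entropic form of that argument, and the idea behind it is theirs. Processes with a spectral gap are called stealthy; their local boundedness and sampling properties appear in \cite{GL18,Bjo26}. What is new here is that the finite moment and capacity problems reduce to such a problem without asymptotic loss. For this we borrow two further ideas: recentering at a random point to obtain a stationary limit, as for Coulomb gases \cite{SS15}, and the observation in \cite{GST25} that rare atoms can adjust moments at almost no cost in entropy.

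\subsection{Notation}

Logarithms are natural, $B_r$ is the open ball of radius $r$ about the origin, and $\phi$ is the density of $\calN(0,I_d)$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\d x$. We write $\O(k^{-\infty})$ for a quantity that is $\O(k^{-j})$ for every $j$. Constants may depend on $d$ and on parameters that have been fixed.

Measures are nonnegative and locally finite. They carry the topology of vague convergence, for which we fix a bounded metric $\dist$. For a finite measure, $H(\mu)=\int\log(1/\mu\{x\})\,\mu(\mathrm dx)$, which is $+\infty$ unless $\mu$ is discrete. Translation, shrinking and magnification about $u$ are denoted by
\[
\theta_x\nu(A)=\nu(x+A),\qquad \nu_R(A)=R^{-d}\nu(RA),\qquad \lambda^{u,R}(A)=R^d\lambda(u+A/R).
\]

The orthonormal Hermite functions on $\bbR^d$ are $\psi_\alpha$, where $\alpha$ is a multi-index. Those with $|\alpha|\le k$ span the space $V_k=\{p(x)e^{-|x|^2/2}:\deg p\le k\}$, of dimension $\O(k^d)$. We put $\psi_{\alpha,\kappa}(x)=\kappa^{d/4}\psi_\alpha(\sqrt\kappa\,x)$. We use Cram\'er's bound $|\psi_\alpha|\le1$ and the standard identities \cite{Tha93}
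\[
(-\Delta+|x|^2)\psi_\alpha=(2|\alpha|+d)\psi_\alpha,\qquad
\hat\psi_\alpha(\xi)=(2\pi)^{d/2}(-i)^{|\alpha|}\psi_\alpha(2\pi\xi).
\]
We also use Mehler's formula: for $0<v<1$,
\begin{equation}\label{eq:mehler}
\sum_\alpha v^{|\alpha|}\psi_\alpha(x)\psi_\alpha(y)
=\big(\pi(1-v^2)\big)^{-d/2}\exp\Big(-\frac{(1+v^2)(|x|^2+|y|^2)-4v\,x\cdot y}{2(1-v^2)}\Big).
\end{equation}
Keeping one term on the diagonal gives
\begin{equation}\label{eq:diag}
\psi_\alpha(x)^2\le v^{-|\alpha|}\big(\pi(1-v^2)\big)^{-d/2}\exp\Big(-\frac{1-v}{1+v}|x|^2\Big).
\end{equation}

\section{Asymptotic Characterization of $C_H^{(d)}$}\label{sec:capacity}

This section has three parts:
\begin{enumerate}
\item[(i)] the definition and evaluation of $\Gamma_d$ (Section~\ref{sec:gamma}, Proposition~\ref{prop:gamma}),
\item[(ii)] a translation of the capacity gap into moment errors (Section~\ref{sec:hermite}, Proposition~\ref{prop:div}), and
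\item[(iii)] the asymptotics as $h\to\infty$ (Section~\ref{sec:high}, Theorem~\ref{thm:capacity}).
\end{enumerate}

\subsection{The constant $\Gamma_d$}\label{sec:gamma}

Let $\calG$ be the set of functions $g$ with $\hat g\in C_c^\infty(B_{1/2})$. Let $\calS$ be the set of measures $\nu$ on $\bbR^d$ such that
\begin{equation}\label{eq:S}
\int|g|^2\d\nu=\int|g|^2\d x\qquad\text{for all }g\in\calG .
\end{equation}
Testing with the translates of one $g$ shows that the $\nu$-mass of a unit ball is bounded by a constant depending only on $d$. Hence $\calS$ is compact. It is also translation invariant.

Condition \eqref{eq:S} is equivalent to $\hat\nu=\delta_0$ on $B_1$, that is,
\begin{equation}\label{eq:S2}
\int f\d\nu=\int f\d x\qquad\text{whenever }\hat f\in C_c^\infty(B_1).
\end{equation}
Clearly \eqref{eq:S2} implies \eqref{eq:S}. Conversely, polarizing \eqref{eq:S} gives \eqref{eq:S2} for products $g_1g_2$ of elements of $\calG$. If $\hat f$ is supported near $\xi\in B_1$, take $g_1=e^{-\pi i\xi\cdot x}f$ and $g_2=e^{\pi i\xi\cdot x}g(\epsilon x)$ with $g\in\calG$, $g(0)=1$, and let $\epsilon\to0$. A partition of unity gives the general case.

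Let $\nu$ be a random element of $\calS$ that is \emph{stationary}, meaning that its law is translation invariant. By \eqref{eq:S}, its mean is Lebesgue measure. Its Palm expectation $\bbE^0$ describes $\nu$ as seen from a typical point, and is characterized by \cite{Kal17}
\begin{equation}\label{eq:palm}
\bbE\int\Phi(x,\theta_x\nu)\,\nu(\mathrm dx)=\int\bbE^0[\Phi(x,\nu)]\d x\qquad\text{for measurable }\Phi\ge0 .
\end{equation}
The function $\ell(\nu)=\log(1/\nu\{0\})$ is lower semicontinuous, and it is bounded below on $\calS$. The number $\bbE^0[\ell]$ is the entropy of $\nu$ per unit volume. Define
\begin{equation}\label{eq:Gamma}
\sigma_d=\inf_{\nu}\bbE^0[\ell],\qquad \Gamma_d=e^{-2\sigma_d/d},
\end{equation}
where the infimum is over all stationary random elements of $\calS$.

The \emph{comb} of a lattice $\Lambda$ is the measure $\covol(\Lambda)\sum_{x\in\Lambda}\delta_x$. Hermite's constant $\gamma_d$ is the largest squared minimum distance of a lattice of covolume one. It is known that $\gamma_1=1$, $\gamma_8=2$ and $\gamma_{24}=4$, the last two being attained by $E_8$ and the Leech lattice $\Lambda_{24}$. Let $\calL_8$ and $\calL_{24}$ be the compact sets of combs of orthogonal images of $\sqrt2E_8$ and $2\Lambda_{24}$, respectively.

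Call a real, even Schwartz function $f$ \emph{admissible} if $f\le0$ outside $B_1$, $\hat f\ge0$ everywhere, and $\hat f(0)>0$. The following is a rescaling of \cite[Theorem 3]{Via17} and \cite[Section 4 and Lemmas A.2, A.3]{CKMRV17}.

\begin{fact}\label{fact:magic}
For $d\in\{8,24\}$ there is an admissible $f$ with $f(0)/\hat f(0)=\gamma_d^{d/2}$, such that $\hat f(\sqrt{\gamma_d}\,z)=0$ only if $|z|^2$ is an even integer and $|z|^2\ge\gamma_d$.
\end{fact}

\begin{proposition}\label{prop:gamma}
The constant $\Gamma_d$ has the following properties.
\begin{enumerate}
\item[(i)] $\gamma_d\le\Gamma_d\le\big(f(0)/\hat f(0)\big)^{2/d}$ for every admissible $f$.
\item[(ii)] $\Gamma_1=1$, $\Gamma_8=2$, $\Gamma_{24}=4$, and $\Gamma_d=\Theta(d)$ as $d\to\infty$.
\item[(iii)] If $d\in\{8,24\}$ and $\nu$ attains the infimum in \eqref{eq:Gamma}, then its Palm law is carried by $\calL_d$.
\end{enumerate}
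\end{proposition}

\begin{proof}
(i) There is a lattice of covolume $\gamma_d^{d/2}$ whose dual has minimum distance one. Its comb satisfies \eqref{eq:S2} by Poisson summation. A uniformly random translate of this comb is stationary and has $\bbE^0[\ell]=-\frac d2\log\gamma_d$. This proves the first inequality.

For the second, let $\nu$ be stationary and put $\Pi(A)=\bbE^0[\nu(A)]$. Being an average of elements of $\calS$, the measure $\Pi$ lies in $\calS$. For every Schwartz function $g$, \eqref{eq:palm} gives
\[
\iint g(x+y)\overline{g(x)}\d x\,\Pi(\mathrm dy)=\bbE\Big|\int g\d\nu\Big|^2\ge0 .
\]
By the Bochner--Schwartz theorem, $\hat\Pi$ is a nonnegative tempered measure, and it equals $\delta_0$ on $B_1$. Therefore
\begin{equation}\label{eq:lp}
\hat f(0)\,\bbE^0[\nu\{0\}]\le\int\hat f\d\Pi=\int f\d\hat\Pi\le f(0).
\end{equation}
Jensen's inequality now gives $\bbE^0[\ell]\ge\log(\hat f(0)/f(0))$.

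(ii) For $d=8,24$, use Fact~\ref{fact:magic}. For $d=1$, take $f=a*a$, where $a\in C_c^\infty(-\frac12,\frac12)$ is real, even, and close in $L^2$ to the indicator of the interval. For general $d$, the function $f(x)=(1-|x|^2)e^{-(d+2)|x|^2/2}$ is admissible, with $f(0)/\hat f(0)=\frac{d+2}2\big(\frac{d+2}{2\pi}\big)^{d/2}$. In the other direction, the Minkowski--Hlawka theorem gives $\gamma_d\ge(1-o(1))\,d/(2\pi e)$ \cite{CS99}.

(iii) Take $f$ from Fact~\ref{fact:magic}. Equality must hold in Jensen's inequality and in \eqref{eq:lp}. So, under the Palm law, $\nu\{0\}=\gamma_d^{d/2}$ and all remaining mass lies on zeros of $\hat f$. By \eqref{eq:palm}, almost surely the same holds as seen from $\nu$-almost every point. Thus
\[
\nu=\gamma_d^{d/2}\sum_{z\in P}\delta_{\sqrt{\gamma_d}\,z},
\]
where all squared distances between distinct points of $P$ are even integers that are at least $\gamma_d$.

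Translate so that $0\in P$. Inner products in $P$ are then integers, so $P$ generates an even integral lattice $L$. It has full rank, since \eqref{eq:S} prevents $\nu$ from being carried by a hyperplane. Integrality gives $\covol(L)\ge1$. If $\hat g$ is smooth and supported in a small enough ball about the origin, then \eqref{eq:S} and Poisson summation give
\[
\|g\|_2^2=\sum_{z\in P}|g(z)|^2\le\sum_{z\in L}|g(z)|^2=\frac{\|g\|_2^2}{\covol(L)} .
\]
Hence $\covol(L)=1$ and, by translating $g$, $P=L$. An even unimodular lattice with minimum squared length at least $\gamma_d$ is isometric to $E_8$ if $d=8$, and to $\Lambda_{24}$ if $d=24$ \cite{CS99}.
\end{proof}

A recent computer-assisted preprint \cite{OAI26} constructs a sharp admissible function in the plane. Granting that result, part (i) also gives $\Gamma_2=2/\sqrt3$, which is the case of one complex channel use. Nothing below depends on it.

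For $d\in\{8,24\}$, we say that random vectors $X_n$ with laws $\mu_n$ \emph{crystallize at scale $R_n$} if, with $\lambda_n=\mu_n/\phi$,
\[
\dist\big(\lambda_n^{X_n,R_n},\calL_d\big)\to0\qquad\text{in probability.}
\]
In words, we remove the Gaussian weight, magnify about a typical atom, and see a lattice comb. Replacing $R_n$ by $(1+o(1))R_n$ does not affect this property.

\subsection{The capacity gap via Hermite functions}\label{sec:hermite}

Fix $s_0<\infty$ and let $\snr\in(0,s_0]$. Define $w>0$, $t$, $r$ and $\kappa$ by
\begin{equation}\label{eq:params}
\cosh w=1+\frac1\snr,\qquad t=e^{-w},\qquad r=\frac{\snr}{1+\snr}=\frac{2t}{1+t^2},\qquad \kappa=\coth w=\frac{1+t^2}{1-t^2}.
\end{equation}
Then $t$ is bounded away from $1$ and $\kappa$ is bounded. All constants in the rest of this section are uniform over $\snr\in(0,s_0]$.

The normalized output $Y/\sqrt{1+\snr}$ equals $\sqrt r\,X+\sqrt{1-r}\,Z$. Let $p(y\mid x)$ be its conditional density, and let $q_\mu(y)=\int p(y\mid x)\,\mu(\mathrm dx)$. If $X$ has law $\mu$ and finite power, expanding the divergence gives
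\begin{equation}\label{eq:gap}
d\,C(\snr)-I(X;Y)=D(q_\mu\,\|\,\phi)+\frac r2\big(d-\bbE|X|^2\big).
\end{equation}
For a finite measure $\mu$, define the \emph{moment errors}
\begin{equation}\label{eq:m}
m_{\alpha,\kappa}(\mu)=\int\frac{\psi_{\alpha,\kappa}}{\phi}\d\mu-\int\psi_{\alpha,\kappa}\d x .
\end{equation}
For $\kappa>1$, the first integrand is bounded. For $\kappa=1$ it is a polynomial, and the errors with $|\alpha|\le k$ vanish exactly when $\mu$ has the Gaussian moments up to degree $k$.

\begin{proposition}\label{prop:div}
With the parameters \eqref{eq:params}, the following hold.
\begin{enumerate}
\item[(i)] If $\mu$ is a finite measure of compact support, then
\[
Q(\mu):=\int\frac{(q_\mu-\phi)^2}{\phi}\d y=c^2\sum_\alpha t^{|\alpha|}m_{\alpha,\kappa}(\mu)^2,
\qquad c=\Big(\frac{1+t^2}{4\pi}\Big)^{d/4}.
\]
\item[(ii)] If $\mu$ is any probability measure and $D=D(q_\mu\,\|\,\phi)$, then, uniformly in $\alpha$,
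\[
|m_{\alpha,\kappa}(\mu)|=\O\Big(\sqrt{Dt^{-|\alpha|}}+Dt^{-|\alpha|}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\beta=\frac{1+t}{2(1-t)}$. Formula \eqref{eq:mehler} with $v=\sqrt t$ gives
\[
\frac{\phi(x)\,p(y\mid x)}{\sqrt{\phi(y)}}=c\sum_\alpha t^{|\alpha|/2}\,\psi_{\alpha,\kappa}(x)\,\psi_{\alpha,\beta}(y).
\]
Indeed, both sides are positive multiples of
\[
\exp\Big(-\frac{2(1+t^2)|x|^2+(1+t)^2|y|^2-4\sqrt{2t(1+t^2)}\,x\cdot y}{4(1-t)^2}\Big),
\]
and their squared $L^2$ norms, $(4\pi(1-r))^{-d/2}$ and $c^2(1-t)^{-d}$, agree.

Let $b_\alpha=\psi_{\alpha,\beta}/\sqrt\phi$, so that $\int b_\alpha^2\phi\d y=1$. Since $\beta\frac{1-t}{1+t}=\frac12$, inequality \eqref{eq:diag} with $v=t$ gives $\|b_\alpha\|_\infty=\O(t^{-|\alpha|/2})$. The expansion above shows that $\int b_\alpha(y)p(y\mid x)\d y=c\,t^{|\alpha|/2}\psi_{\alpha,\kappa}(x)/\phi(x)$. The Gaussian input produces the output density $\phi$, so
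\begin{equation}\label{eq:coef}
\int b_\alpha\,(q_\mu-\phi)\d y=c\,t^{|\alpha|/2}m_{\alpha,\kappa}(\mu).
\end{equation}
Part (i) is Parseval's identity for $(q_\mu-\phi)/\sqrt\phi\in L^2$. For (ii), write
\[
q_\mu-\phi=2\sqrt\phi\,\big(\sqrt{q_\mu}-\sqrt\phi\big)+\big(\sqrt{q_\mu}-\sqrt\phi\big)^2
\]
and use $\int(\sqrt{q_\mu}-\sqrt\phi)^2\le D$. The left side of \eqref{eq:coef} is then at most $2\sqrt D+D\|b_\alpha\|_\infty$ in absolute value.
\end{proof}

\subsection{High-entropy asymptotics}\label{sec:high}

\begin{theorem}\label{thm:capacity}
Fix $d\ge1$ and $s_0<\infty$. As $h\to\infty$, uniformly over $\snr\in(0,s_0]$,
\begin{equation}\label{eq:main}
\log\frac1{C(\snr)-C_H^{(d)}(h,\snr)}=(1+o(1))\,\frac{\pi\Gamma_d}{e}\,(w\tanh w)\,e^{2h},
\end{equation}
where $\cosh w=1+1/\snr$. If $d\in\{8,24\}$, then every sequence of feasible inputs whose gaps $C(\snr)-I(X;Y)/d$ satisfy \eqref{eq:main} in this regime crystallizes at scale $e^h\sqrt{\Gamma_d/(2\pi e)}$.
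\end{theorem}

\begin{proof}
We rely on Proposition~\ref{prop:stable} of Section~\ref{sec:moments}, whose proof does not involve the channel. It says that making the errors $m_{\alpha,\kappa}$ negligible for $|\alpha|\le k$ costs entropy $\calE(k,\kappa)+o(1)$, where
\begin{equation}\label{eq:E}
\calE(k,\kappa)=\frac d2\log\frac{e\kappa k}{\pi\Gamma_d}.
\end{equation}
To obtain uniformity, we work along an arbitrary sequence of pairs $(h,\snr)$ with $h\to\infty$ and $\snr\le s_0$. Put $K=\pi\Gamma_de^{2h}/(e\kappa)$. Then $\calE(K,\kappa)=dh$, and the right side of \eqref{eq:main} is $(1+o(1))wK$.

\emph{Converse.} Suppose that feasible inputs $X$ satisfy $d\,C(\snr)-I(X;Y)\le t^{K'}$, where $K'\to\infty$. Let $k=\lfloor K'-\sqrt{K'}\rfloor$. By \eqref{eq:gap},
\[
D(q_\mu\,\|\,\phi)\,t^{-k}\le t^{\sqrt{K'}}=\O(k^{-\infty}).
\]
Propositions~\ref{prop:div}(ii) and~\ref{prop:stable}(i) give $dh\ge H(X)\ge\calE(k,\kappa)-o(1)$, that is, $K'\le(1+o(1))K$. This bounds the left side of \eqref{eq:main} from above.

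If the inputs satisfy \eqref{eq:main}, we may take $K'=(1+o(1))K$, and then $H(X)\le\calE(k,\kappa)+o(1)$. For $d\in\{8,24\}$, Proposition~\ref{prop:stable}(i) gives crystallization at scale $\sqrt{2\kappa k}/(2\pi)\sim e^h\sqrt{\Gamma_d/(2\pi e)}$.

\emph{Achievability.} Fix $\eta\in(0,1)$ and put $k=\lfloor(1-\eta)K\rfloor$. Let $\mu^0=\phi\lambda$ be the measure of Proposition~\ref{prop:stable}(ii). Its errors vanish for $|\alpha|\le k$. All its other errors are $\O(k^{d/2})$, because $\lambda$ has mass $\O(k^{d/2})$ and the $\psi_\alpha$ and $\hat\psi_\alpha$ are uniformly bounded. Hence $Q(\mu^0)\le k^{\O(1)}t^k$.

It remains to make the mass and the power exact. The Hermite polynomials $\mathrm{He}_\alpha$ that are orthogonal for $\phi$ satisfy $\int\mathrm{He}_\alpha(y)p(y\mid x)\d y=r^{|\alpha|/2}\mathrm{He}_\alpha(x)$. By Cauchy--Schwarz and $r\ge t$, the moments of $\mu^0$ of degree at most four are therefore within
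\[
\delta=k^{\O(1)}t^{k/2-2}
\]
of the Gaussian ones. Choose $a,b$ so that $\mu=(1+a+b|x|^2)\mu^0$ has mass $1$ and $\int|x|^2\d\mu=d$. The matrix of this linear system is within $\O(\delta)$ of the nonsingular Gram matrix of $1$ and $|x|^2$ under $\phi$. Thus $|a|+|b|=\O(\delta)$.

On the support of $\mu^0$, the factor $1+a+b|x|^2$ is $1+\O(k\delta)$. So $\mu$ is eventually a probability measure with $H(\mu)\le\calE(k,\kappa)+o(1)\le dh$. Passing from $\mu^0$ to $\mu$ changes each error by at most $k^{\O(1)}\delta$. By \eqref{eq:gap} and Proposition~\ref{prop:div}(i),
\[
d\,C(\snr)-I(X;Y)=D(q_\mu\,\|\,\phi)\le Q(\mu)\le k^{\O(1)}t^{k-4}.
\]
Since $w$ is bounded away from zero, the left side of \eqref{eq:main} is at least $(1-\eta-o(1))wK$. Now let $\eta\to0$.
\end{proof}

The uniformity covers low SNR, where $w\tanh w\sim\log(1/\snr)$. If $h\to\infty$ and $\snr\to0$ at any relative speed, then
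\[
C(\snr)-C_H^{(d)}(h,\snr)=\snr^{(1+o(1))\,\pi\Gamma_d\,e^{2h-1}} .
\]
This is the large-entropy counterpart of the bound $\O(\snr^4)$ in \cite{GST25}. We now turn to the moment problem on which the proof rests.

\section{The Moment Problem}\label{sec:moments}

When only the number of atoms is counted, the basic tool is Tchakaloff's theorem, a consequence of Carath\'eodory's theorem.

\begin{fact}[\cite{Sch17}]\label{fact:tch}
Given a finite measure on a compact metric space and $n$ continuous real functions, there is a measure with at most $n+1$ atoms that has the same mass and gives these functions the same integrals.
\end{fact}

We will apply Fact~\ref{fact:tch} only to a measure of very small mass, where it costs almost no entropy. Indeed, $H$ is subadditive on finite measures, and a measure with mass $\epsilon$ and $n$ atoms has $H\le\epsilon\log(n/\epsilon)$. So if $\mu$ has bounded mass, $0\le\epsilon\le1/k$, and $\mu'$ has mass $\O(1/k)$ and $k^{\O(1)}$ atoms, then
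\begin{equation}\label{eq:rare}
H\big((1-\epsilon)\mu+\mu'\big)\le(1-\epsilon)H(\mu)+o(1).
\end{equation}

\subsection{Minimum-entropy moment problem}

\begin{theorem}\label{thm:moment}
For each fixed $d\ge1$, as $k\to\infty$,
\[
H_d(k)=\frac d2\log\frac{ek}{\pi\Gamma_d}+o(1).
\]
In particular,
\[
H_8(k)=4\log\frac{ek}{2\pi}+o(1),\qquad H_{24}(k)=12\log\frac{ek}{4\pi}+o(1).
\]
If $d\in\{8,24\}$, and $X_k$ has the Gaussian moments up to degree $k$ and entropy $H_d(k)+o(1)$, then $X_k$ crystallizes at scale $\sqrt{2k}/(2\pi)$.
\end{theorem}

The same law holds for other targets. Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d$, and let $\rho$ be a smooth, strictly positive probability density on $M$. Let $H_{M,\rho}(k)$ be the infimum of $H(X)$ over all $X\in M$ such that $\bbE[\varphi(X)]=\int_M\varphi\rho$ for every eigenfunction $\varphi$ of $-\Delta$ with eigenvalue at most $k^2$.

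\begin{theorem}\label{thm:manifold}
For fixed $M$ and $\rho$ as above, as $k\to\infty$,
\[
H_{M,\rho}(k)=d\log\frac k{2\pi}+\int_M\rho\log\frac1\rho-\frac d2\log\Gamma_d+o(1).
\]
\end{theorem}

On the sphere $S^d$, polynomials of degree at most $k$ correspond to eigenvalues at most $k(k+d-1)$. For example, the least entropy of the weights of a weighted spherical $k$-design on $S^8$ is $\log\big(k^8/(13440\,\pi^4)\big)+o(1)$.

Theorem~\ref{thm:moment} contains a converse and a construction. It is the case $\kappa=1$ of the next proposition, which states both in the generality needed for the channel. Recall the definitions \eqref{eq:m} and \eqref{eq:E}.

\begin{proposition}\label{prop:stable}
Fix $d$ and $\kappa_0$. Let $k\to\infty$ along any sequence, with $\kappa\in[1,\kappa_0]$ allowed to vary along it.
\begin{enumerate}
\item[(i)] Suppose that probability measures $\mu$ satisfy $\int|x|^2\d\mu\le d$ and $\max_{|\alpha|\le k}|m_{\alpha,\kappa}(\mu)|=\O(k^{-\infty})$. Then $H(\mu)\ge\calE(k,\kappa)-o(1)$. If also $d\in\{8,24\}$ and $H(\mu)\le\calE(k,\kappa)+o(1)$, then they crystallize at scale $\sqrt{2\kappa k}/(2\pi)$.
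\item[(ii)] There are discrete measures $\lambda$ of mass $\O(k^{d/2})$, supported in $\{|x|\le2\sqrt k\}$, such that $m_{\alpha,\kappa}(\phi\lambda)=0$ for all $|\alpha|\le k$ and $H(\phi\lambda)\le\calE(k,\kappa)+o(1)$.
\end{enumerate}
\end{proposition}

When $\kappa=1$, the condition for $\alpha=0$ in (ii) makes $\phi\lambda$ a probability measure.

\subsection{Proof of Theorem~\ref{thm:moment} and Proposition~\ref{prop:stable}}

For the converse, we show that a distribution with the right moments looks like an element of $\calS$ under magnification. Lemma~\ref{lem:crit} recognizes this behavior, and Lemma~\ref{lem:local} converts it into an entropy bound. For the construction, we shrink a nearly optimal element of $\calS$, bound its moment errors with Lemma~\ref{lem:sample}, and cancel them with rare atoms.

\begin{lemma}\label{lem:crit}
Let $\nu_n$ be measures on $\bbR^d$. Suppose that for every $g\in\calG$ there are continuous functions $g_n\to g$, locally uniformly, such that
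\[
\int|g_n|^2\d\nu_n\to\|g\|_2^2\qquad\text{and}\qquad\int|y|^2|g_n|^2\d\nu_n=\O(1).
\]
Then $\dist(\nu_n,\calS)\to0$.
\end{lemma}

\begin{proof}
For any closed ball, some $g\in\calG$ has no zero on it. The first condition therefore bounds the mass of that ball, so the sequence is precompact. By the second condition, the region $|y|>T$ contributes $\O(T^{-2})$ to $\int|g_n|^2\d\nu_n$. Hence every limit point satisfies \eqref{eq:S}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\Omega\subseteq\bbR^d$ be open and $R_n\to\infty$. Suppose that $\dist(\lambda_n^{u,R_n},\calS)\to0$ uniformly for $u$ in compact subsets of $\Omega$. Put $\ell_n(x)=-\log(R_n^d\lambda_n\{x\})$. Then, for every nonnegative $\zeta\in C_c(\Omega)$,
\[
\int\zeta\d\lambda_n\to\int\zeta\d x,\qquad
\liminf_n\int\zeta\ell_n\d\lambda_n\ge\sigma_d\int\zeta\d x .
\]
If $d\in\{8,24\}$ and $\int\zeta\ell_n\d\lambda_n\to\sigma_d\int\zeta\d x$, then $\int\zeta(x)\dist(\lambda_n^{x,R_n},\calL_d)\,\lambda_n(\mathrm dx)\to0$.
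\end{lemma}

\begin{proof}
Since $\calS$ is compact, the hypothesis bounds $\lambda_n^{u,R_n}(B_T)$ for each fixed $T$ and large $n$, uniformly for $u$ in a compact subset of $\Omega$. On such a subset, $\lambda_n$ therefore has bounded mass and $\ell_n$ is bounded below.

Normalize $\int\zeta\d x=1$, let $U$ have density $\zeta$, and put $\nu_n=\lambda_n^{U,R_n}$. Every subsequence has a further subsequence along which $\nu_n$ converges in law to a random element $\nu$ of $\calS$. This limit is stationary, because $\theta_y\nu_n=\lambda_n^{U+y/R_n,R_n}$ and the total variation distance between $U$ and $U+y/R_n$ tends to zero.

Let $\tau\in C_c(\bbR^d)$ be a probability density and $\tau_n(x)=R_n^d\tau(R_nx)$. For bounded continuous $\Phi$, the functional $\Psi(\nu)=\int\tau(y)\Phi(\theta_y\nu)\,\nu(\mathrm dy)$ is continuous, and it is bounded along $\nu_n$. By Fubini's theorem and \eqref{eq:palm},
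\[
\int(\zeta*\tau_n)(x)\,\Phi(\lambda_n^{x,R_n})\,\lambda_n(\mathrm dx)=\bbE[\Psi(\nu_n)]\to\bbE[\Psi(\nu)]=\bbE^0[\Phi].
\]
We may replace $\zeta*\tau_n$ by its uniform limit $\zeta$. Thus the image of $\zeta\lambda_n$ under $x\mapsto\lambda_n^{x,R_n}$ converges weakly to the Palm law of $\nu$.

Taking $\Phi=1$ gives the first claim. Since $\ell_n(x)=\ell(\lambda_n^{x,R_n})$ and $\ell$ is lower semicontinuous, $\liminf\int\zeta\ell_n\d\lambda_n\ge\bbE^0[\ell]\ge\sigma_d$, which gives the second. Under the last hypothesis, every limit $\nu$ attains \eqref{eq:Gamma}. Apply Proposition~\ref{prop:gamma}(iii) and take $\Phi=\dist(\cdot,\calL_d)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix $\vartheta\in(0,1)$. Uniformly over $\nu\in\calS$, $R\ge1$ and Schwartz functions $F$,
\[
\int F\d\nu_R-\int F\d x=\O\Big(\max_{|\alpha|\le d+1}\int_{|\xi|\ge\vartheta R}|\partial^\alpha\hat F(\xi)|\d\xi\Big).
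\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_\vartheta$. Write $F=F_0+F_1$ with $\hat F_0(\xi)=\chi(\xi/R)\hat F(\xi)$. By \eqref{eq:S2}, the two integrals of $F_0$ agree. By Fourier inversion, the right side of the claim bounds $\sup_x(1+|x|)^{d+1}|F_1(x)|$. This bounds both integrals of $F_1$, because $\nu_R$ gives uniformly bounded mass to unit balls.
\end{proof}

We now prove the two parts of Proposition~\ref{prop:stable}.

\paragraph{Proof of (i):}
Let $\lambda=\mu/\phi$ and $R=\sqrt{2\kappa k}/(2\pi)$. We first show that
\begin{equation}\label{eq:blow}
\dist(\lambda^{u,R},\calS)\to0\qquad\text{for every sequence of centers with }|u|=\O(k^{1/4}).
\end{equation}
Replacing $\lambda$ by $A\mapsto\kappa^{d/2}\lambda(A/\sqrt\kappa)$ reduces \eqref{eq:blow} to the case $\kappa=1$, since its proof uses only the bound on the errors. The Hermite coefficients of $P\in V_k$ are at most $\|P\|_1$ in absolute value. Hence
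\begin{equation}\label{eq:pos}
\int P\d\lambda=(1+o(1))\int P\d x\qquad\text{uniformly over nonnegative }P\in V_k .
\end{equation}

Fix $g\in\calG$, and choose $\vartheta<1$ with $\hat g$ supported in $B_{\vartheta/2}$. Put
\[
F(x)=R^{d/2}g\big(R(x-u)\big)e^{-|x-u|^2}.
\]
By Fourier inversion, $F$ is a superposition, of total weight $\O(R^{d/2})$, of the waves $F_\xi(x)=e^{i\xi\cdot x}e^{-|x-u|^2}$ with $|\xi|^2\le\vartheta^2k/2$.

The operator $\calH=-\Delta+|x|^2/4$ has eigenfunctions $\psi_{\alpha,1/2}$, with eigenvalues $|\alpha|+d/2$. For any smooth $a$,
\[
(\calH-|\xi|^2)(e^{i\xi\cdot x}a)=e^{i\xi\cdot x}(\calH-2i\xi\cdot\nabla)a .
\]
In the variable $x-u$, the operator on the right has polynomial coefficients of size $\O(\sqrt k)$. Thus $\|(\calH-|\xi|^2)^jF_\xi\|_2=\O(k^{j/2})$ for each fixed $j$.

Let $n=\lfloor k/2\rfloor-1$. For $|\alpha|>n$ and large $k$, the difference $|\alpha|+d/2-|\xi|^2$ is at least a positive constant times $|\alpha|$. Self-adjointness gives $\langle F_\xi,\psi_{\alpha,1/2}\rangle=\O(k^{j/2}|\alpha|^{-j})$ for every $j$, and so
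\[
\langle F,\psi_{\alpha,1/2}\rangle=\O(|\alpha|^{-\infty})\qquad\text{for }|\alpha|>n .
\]
Let $G$ be the orthogonal projection of $F$ onto the span of the $\psi_{\alpha,1/2}$ with $|\alpha|\le n$. Since $|\psi_{\alpha,1/2}|\le1$ and $\||x|\psi_{\alpha,1/2}\|_2^2\le4|\alpha|+2d$,
\[
\|F-G\|_\infty+\|(1+|x|)(F-G)\|_2=\O(k^{-\infty}).
\]
Now $G$ is $e^{-|x|^2/4}$ times a polynomial of degree at most $n$. So $|G|^2$ and $|x-u|^2|G|^2$ are nonnegative elements of $V_k$. The functions $g_k(y)=R^{-d/2}G(u+y/R)$ converge locally uniformly to $g$, and \eqref{eq:pos} gives
\begin{align*}
\int|g_k|^2\d\lambda^{u,R}&=\int|G|^2\d\lambda\to\|g\|_2^2,\\
\int|y|^2|g_k|^2\d\lambda^{u,R}&=R^2\int|x-u|^2|G|^2\d\lambda=\O(1).
\end{align*}
Lemma~\ref{lem:crit} proves \eqref{eq:blow}.

We return to general $\kappa$ and bound the entropy. Let $A=\{|x|\le k^{1/4}\}$ and $\ell_k(x)=-\log(R^d\lambda\{x\})$. By \eqref{eq:blow}, there is a constant $C_0$ such that $\ell_k\ge-C_0$ on $A$ for large $k$. Chebyshev's inequality gives $\mu(A^c)\log R\to0$. The complement of $A$ contributes nonnegatively to $H(\mu)$, so
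\begin{equation}\label{eq:Hlow}
H(\mu)\ge d\log R-C_0+\int_A\Big(\log\frac1\phi+\ell_k+C_0\Big)\phi\d\lambda-o(1).
\end{equation}
The integrand is nonnegative. Insert a cutoff $\chi\in C_c(\bbR^d)$ with $0\le\chi\le1$, apply Lemma~\ref{lem:local}, and let $\chi\uparrow1$. This gives
\[
H(\mu)\ge d\log R+\frac d2\log(2\pi e)+\sigma_d-o(1)=\calE(k,\kappa)-o(1).
\]

Finally, suppose that $d\in\{8,24\}$ and $H(\mu)\le\calE(k,\kappa)+o(1)$. Split the integral in \eqref{eq:Hlow} with the weights $\chi$ and $1-\chi$. The preceding argument bounds each part from below, and the two lower bounds add up to the assumed upper bound. Each is therefore asymptotically attained, so $\int\chi\phi\,\ell_k\d\lambda\to\sigma_d\int\chi\phi\d x$. Lemma~\ref{lem:local} gives
\[
\int\chi(x)\dist(\lambda^{x,R},\calL_d)\,\mu(\mathrm dx)\to0 .
\]
Also $\int\chi\d\mu\to\int\chi\phi\d x$, which can be made arbitrarily close to one. This proves crystallization.

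\paragraph{Proof of (ii):}
Fix $\eta\in(0,\frac14)$ and a stationary random element $\nu$ of $\calS$ with $\bbE^0[\ell]\le\sigma_d+\eta$. Put
\[
R=(1+2\eta)\frac{\sqrt{2\kappa k}}{2\pi},\qquad B=\{|x|\le2\sqrt k\}.
\]
By \eqref{eq:palm},
\[
\bbE\big[H(\phi\,\nu_R|_B)\big]=\int_B\Big(\log\frac1\phi+d\log R+\bbE^0[\ell]\Big)\phi\d x\le\calE(k,\kappa)+(2d+1)\eta+o(1).
\]
For each $k$, fix a realization of $\nu$ whose entropy is at most this mean. In particular, $\nu_R|_B$ is discrete.

Next we bound its moment errors. As $v\uparrow1$, we have $\log(1/v)\sim2\frac{1-v}{1+v}$. Choosing a fixed $v$ close to $1$ in \eqref{eq:diag}, we obtain $c_\eta>0$ such that
\[
\psi_\alpha(x)=\O(e^{-c_\eta|x|^2})\qquad\text{for }|\alpha|\le k+d+1\text{ and }|x|\ge(1+\eta)\sqrt{2k}.
\]
Each $\partial_i\psi_\alpha$ is a combination of two Hermite functions of adjacent orders, with coefficients $\O(\sqrt{|\alpha|+1})$. So for $|\alpha|\le k$, a bound of the same form holds for derivatives up to order $d+1$. Since $\psi_\alpha$ is an eigenfunction of the Fourier transform up to scaling, we can apply these bounds in frequency, through Lemma~\ref{lem:sample} with $\vartheta=\frac{1+\eta}{1+2\eta}$. Applying them also in space, outside $B$, we get
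\begin{equation}\label{eq:almost}
\int_B\psi_{\alpha,\kappa}\d\nu_R=\int\psi_{\alpha,\kappa}\d x+\O(k^{-\infty}),\qquad
\int_B\psi_{\alpha,\kappa}\d x=\int\psi_{\alpha,\kappa}\d x+\O(k^{-\infty}),
\end{equation}
uniformly for $|\alpha|\le k$. Likewise, the Gram matrix of these $\O(k^d)$ functions in $L^2(B)$ is within $\O(k^{-\infty})$ of the identity in operator norm.

We now cancel the errors. Let $\epsilon=k^{-d-1}$. There is a unique $g$ in the span of these functions such that, for all $|\alpha|\le k$,
\[
\int_B\psi_{\alpha,\kappa}\,g\d x=\int\psi_{\alpha,\kappa}\d x-(1-\epsilon)\int_B\psi_{\alpha,\kappa}\d\nu_R-\epsilon\int_B\psi_{\alpha,\kappa}\d x .
\]
By \eqref{eq:almost}, $\|g\|_\infty=\O(k^{-\infty})$, which is eventually less than $\epsilon$. So $(\epsilon+g)\d x$ is a positive measure on $B$, of mass $\O(1/k)$. By Fact~\ref{fact:tch}, we can replace it by a measure $\lambda'$ on $B$ with $\O(k^d)$ atoms, the same mass, and the same integrals of the $\psi_{\alpha,\kappa}$. Set
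\[
\lambda=(1-\epsilon)\,\nu_R|_B+\lambda' .
\]
Then $m_{\alpha,\kappa}(\phi\lambda)=0$ for $|\alpha|\le k$. The mass of $\lambda$ is $\O(k^{d/2})$, with a constant that does not depend on $\eta$. By \eqref{eq:rare}, $H(\phi\lambda)\le\calE(k,\kappa)+(2d+1)\eta+o(1)$. Letting $\eta\to0$ slowly enough completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:manifold}}

We run the same argument in local coordinates. Fix $\eta\in(0,1)$. Cover $M$ by finitely many charts in which the Riemannian length $|\xi|_x$ of every covector is within a factor $1+\eta$ of its Euclidean length. In a chart, let $v$ be the Lebesgue density of the target distribution, so that $|\log(v/\rho)|\le d\eta$. We use two standard facts. There are $\O(k^d)$ eigenvalues up to $k^2$, and an $L^2$-normalized eigenfunction $\varphi$ with eigenvalue $\omega^2$ has supremum norm bounded by a polynomial in $\omega$.

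For such a $\varphi$, and a fixed smooth function $a$ compactly supported in a chart,
\begin{equation}\label{eq:phase}
\int\varphi\,a\,e^{i\xi\cdot x}\d x=\O\big((\omega+|\xi|)^{-\infty}\big)
\qquad\text{if }\omega\ge(1+2\eta)|\xi|\ \text{ or }\ |\xi|\ge(1+2\eta)\omega .
\end{equation}
To see this, note that $\big||\xi|_x^2-\omega^2\big|$ is then at least a constant times $(\omega+|\xi|)^2$. Multiply the equation $(-\Delta-\omega^2)\varphi=0$ by $a\,e^{i\xi\cdot x}/(|\xi|_x^2-\omega^2)$ and integrate by parts. The integral in \eqref{eq:phase} becomes the same integral with a new amplitude, whose $C^j$ norm is $\O\big((\omega+|\xi|)^{-1}\big)\|a\|_{C^{j+2}}$. Iterating proves \eqref{eq:phase}.

\paragraph{Lower bound:}
Let $\mu$ be feasible and put $2\pi R=k/(1+2\eta)$. In a chart, let $\lambda=\mu/v$, extended by zero. For $|\xi|\le2\pi R$, \eqref{eq:phase} shows that $a\,e^{i\xi\cdot x}$ is within $\O(k^{-\infty})$, in supremum norm, of a combination of eigenfunctions with $\omega\le k$. Applying this with the amplitude $a^2/v$ gives
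\[
\int a^2e^{i\xi\cdot x}\d\lambda=\int a^2e^{i\xi\cdot x}\d x+\O(k^{-\infty})\qquad\text{for }|\xi|\le2\pi R .
\]
By superposition, for any $f$ with $\hat f\in C_c^\infty(B_1)$, uniformly in $u$,
\[
\int a(u+y/R)^2f(y)\,\lambda^{u,R}(\mathrm dy)=\int a(u+y/R)^2f(y)\d y+o(1).
\]
Choose $a$ real and equal to $1$ near a given compact set of centers $u$. Taking $f=|g|^2$ and $f=|y|^2|g|^2$ verifies the hypothesis of Lemma~\ref{lem:crit}, with $g_k(y)=a(u+y/R)g(y)$. Hence Lemma~\ref{lem:local} applies in each chart.

In a chart we have $\log(1/\mu\{x\})=d\log R+\log(1/v)-\log(R^d\lambda\{x\})$. Integrating against $\mu$ with a partition of unity gives
\[
H(\mu)\ge d\log R+\int_M\rho\log\frac1\rho+\sigma_d-d\eta-o(1).
\]

\paragraph{Upper bound:}
Choose a smooth partition of unity $(\chi_i)$, subordinate to the charts, with
\[
\sum_i\int_M\rho\,\chi_i\log\frac1{\chi_i}\le\eta .
\]
It suffices to take the $\chi_i$ close in $L^1$ to the indicators of a partition of $M$. Let $\nu$ be stationary with $\bbE^0[\ell]\le\sigma_d+\eta$, and put $2\pi R=(1+3\eta)k$. Define $\mu^0=\sum_i\chi_i\,v\,\nu_R$, with the $i$th term formed in the $i$th chart. By subadditivity and \eqref{eq:palm}, some realization satisfies
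\[
H(\mu^0)\le d\log R+\int_M\rho\log\frac1\rho+\sigma_d+(d+2)\eta .
\]

Let $(\varphi_j)$ be a real orthonormal basis of the eigenfunctions with $\omega\le k$. Apply Lemma~\ref{lem:sample} to $F=\chi_iv\varphi_j$ with $\vartheta=\frac{1+2\eta}{1+3\eta}$. The derivatives of $\hat F$ are controlled by \eqref{eq:phase} with amplitudes $x^\alpha\chi_iv$. It follows that
\[
\delta_j:=\int_M\varphi_j\rho-\int\varphi_j\d\mu^0=\O(k^{-\infty}).
\]
Put $\epsilon=1/k$. For large $k$, the density $\epsilon\rho+(1-\epsilon)\sum_j\delta_j\varphi_j$ is positive and has mass $\O(1/k)$. Adding it to $(1-\epsilon)\mu^0$ gives every $\varphi_j$, including the constant one, exactly the required integral. Replace this density by $\O(k^d)$ atoms using Fact~\ref{fact:tch}. By \eqref{eq:rare}, the resulting probability measure obeys the entropy bound above, up to $o(1)$.

Letting $\eta\to0$ in both bounds and using $\sigma_d=-\frac d2\log\Gamma_d$ proves the theorem. \hfill$\blacksquare$

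\section{Discussion and Conclusion}\label{sec:conc}

In each fixed dimension, one constant determines the entropy cost of matching many moments, both for the Gaussian distribution and for smooth positive densities on closed manifolds. The same constant determines the high-entropy rate at which the entropy-constrained capacity reaches the Shannon capacity. For a vanishing capacity gap at fixed SNR, blocks of length $8$ save exactly half a bit of input entropy per channel use over scalar inputs, and blocks of length $24$ save exactly one bit.

The results also make quantitative the distinction between entropy and cardinality drawn in \cite{GST25}. A probability measure with $n$ atoms on a $d$-dimensional manifold has $(d+1)n-1$ parameters. By Sard's theorem, matching generic data of degree $k$ on $S^8$ therefore needs at least $(1+o(1))\,2k^8/(9\cdot8!)$ atoms. Yet for every fixed smooth positive density, Theorem~\ref{thm:manifold} gives an exact solution with $e^{H}\le(1+o(1))\,k^8/(13440\,\pi^4)$, which is smaller by the factor $2\pi^4/27\approx7.2$. The additional atoms are present in our construction, but their total probability vanishes.

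Several questions remain open. We have evaluated $\Gamma_d$ only for $d=1,8,24$, and for $d=2$ subject to \cite{OAI26}. Theorem~\ref{thm:capacity} gives the leading term of the logarithm of the gap, and it does not identify an exact optimizer at any finite $h$. Finally, all of our limits hold the dimension fixed. It would be interesting to determine $H_d(k)$ when $d$ grows with $k$, since this regime connects moment matching with coding over long blocks.

\end{document}
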